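\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\vp{\varepsilon}
\def\cF{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\tto{\rightsquigarrow}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Local stability for Fourier phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous frame does stable phase retrieval near a vector $f$ if the magnitudes of the frame coefficients control, with a Lipschitz bound, the distance from $f$ to each nearby vector up to a unimodular scalar. In infinite dimensions the vectors where this fails are always dense. We study the frame of exponentials on a bounded Lipschitz domain $\Omega\subseteq\R^d$, which corresponds to recovering $f\in L_2(\Omega)$ from the single diffraction pattern $|\hat f|$. We prove that for $d\geq2$ the functions near which phase retrieval is stable are dense as well. In fact, adding an arbitrarily small multiple of one fixed function to any $u\in C_c^\infty(\Omega)$ gives a function which is determined by its diffraction pattern among all of $L_2(\Omega)$, up to the trivial ambiguities and with a Lipschitz bound in the $L_2$ norms. This remains true if the pattern is sampled on a lattice and its low frequencies are discarded. For the full pattern, we show that there are nonzero points of stability with Sobolev smoothness $s$ if and only if $d\geq 2$ and $s<1$.
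\end{abstract}

\maketitle

\section{Introduction}

Let $\cH$ be a Hilbert space and let $(X,\nu)$ be a measure space. A family $(e_\xi)_{\xi\in X}\subseteq\cH$ is called a {\em continuous frame} if its {\em analysis operator} $\Theta f=(\langle f,e_\xi\rangle)_{\xi\in X}$ is an isomorphic embedding of $\cH$ into $L_2(\nu)$. Phase retrieval asks for the recovery of $f$, up to a unimodular scalar, from $|\Theta f|$. Following Alharbi, Alshabhi, Freeman, and Ghoreishi \cite{AAFG}, the frame does {\em stable phase retrieval near $f$} if there is $C>0$ such that
\begin{equation}\label{E:near}
\min_{|\lambda|=1}\|f-\lambda g\|\leq C\big\||\Theta f|-|\Theta g|\big\|_{L_2(\nu)}
\end{equation}
for all $g$ in some neighborhood of $f$.\\

When $\cH$ is infinite dimensional, no single constant works for all $f$ and $g$ \cite{AG,CCD}. Moreover, by \cite[Theorem 5.2]{AAFG}, the vectors near which phase retrieval is unstable form a dense set. This leaves the question of whether the frames used in practice have any nonzero points of stability at all. For the Gabor transform there are estimates with Sobolev norms on the right side of \eqref{E:near} \cite{ADGY,APTW,GR}, and Bertolini, de Dios Pont, Pineau, Ramos, and Taylor \cite{BDPRT} recently proved that \eqref{E:near} itself holds on a dense set for each Hermite window. Other approaches restrict both $f$ and $g$ to a special subspace or subset \cite{CCD,FOPT,FT}.\\

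We answer the question for the classical Fourier phase problem. Let $\Omega\subseteq\R^d$ be a nonempty bounded open set with closure $K$. We regard $L_2(\Omega)$ as the complex functions in $L_2(\R^d)$ which vanish almost everywhere outside $\Omega$. The exponentials $e_\xi(x)=e^{i\xi\cdot x}$ form a continuous frame of $L_2(\Omega)$, which we call the {\em Fourier frame}, and
$$\Theta f(\xi)=\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx .$$
Recovering $f$ from $|\hat f|$ and $\Omega$ is the basic problem of coherent diffraction imaging \cite{GKR,MCKS}. Besides unimodular multiples, the trivial ambiguities are translations and conjugate reflections.

For $d=1$, further ambiguities come from reflecting zeros of $\hat f$ \cite{Ak,Wa}. For $d\geq2$, generic finite arrays are uniquely determined \cite{Ha}, and uniqueness for arrays can be forced by placing reference points at corners of the support \cite{FBD,Fi}. A known reference placed beside the object makes the problem linear \cite{BSLLC}. Much less is known about stability. Barnett, Epstein, Greengard, and Magland \cite{BEGM} characterize local Lipschitz stability for finite arrays by a transversality condition, and they show that this condition typically fails. In the continuous setting, Steinerberger \cite{St} proves an estimate with additional terms on the right side which involve $f-g$ and the phase of $\hat g$. We do not know of an earlier example in the literature of a nonzero $f$ for which \eqref{E:near} holds for the Fourier frame with Lebesgue measure.\\

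Detectors sample the diffraction pattern and do not record its center, so we allow other measures on the frequencies. We call a positive Borel measure $\nu$ on $\R^d$ {\em admissible} if $\sup_\xi\nu(B(\xi,1))<\infty$ and if, for each vague limit $\nu'$ of translates of $\nu$, the only distribution supported in $K-K$ whose Fourier transform vanishes on the support of $\nu'$ is zero. The main examples are
\begin{enumerate}
\item[(i)] Lebesgue measure on the complement of a bounded Borel set,
\item[(ii)] counting measure on $\tau\Z^d$ with finitely many points removed, provided that $K$ lies in an axis-parallel cube of side less than $\pi/\tau$.
\end{enumerate}
The condition in (ii) is the usual oversampling by a factor greater than two. We say that $\Omega$ has the {\em cone property} if for each $v\in K$ there are $t_0>0$ and a nonempty open set of unit vectors $\theta$ such that $v+t\theta\in\Omega$ for $0<t<t_0$. Convex domains, Lipschitz domains, and finite unions of these have the cone property. The following is our main result.

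\begin{thm}\label{T:main}
Let $d\geq2$, let $\Omega\subseteq\R^d$ be a bounded open set with the cone property, and let $d/2<a<d/2+1$. There exist $z\in\R^d$ and a nonnegative $r\in L_2(\Omega)$ with $\hat r(\xi)=O(|\xi|^{-a})$ which have the following property. For each admissible $\nu$, each $b>a$, and each $M>0$, there is $C>0$ such that if
$$f=r+u,\qquad u\in L_2(\Omega),\qquad |\hat u(\xi)|\leq M(1+|\xi|)^{-b}\ \textrm{ for all }\xi\in\R^d,$$
then for every $g\in L_2(\Omega)$,
\begin{equation}\label{E:main}
\min_{|\lambda|=1}\min\big\{\|f-\lambda g\|,\|f-\lambda g^\sharp\|\big\}\leq C\big\||\hat f|-|\hat g|\big\|_{L_2(\nu)},
\end{equation}
where $g^\sharp(x)=\overline{g(z-x)}$.
\end{thm}

The function $r$ is supported in small neighborhoods of $d+1$ boundary points of $\Omega$. By scaling, \eqref{E:main} holds at $u+\vp r$ for every $u\in C_c^\infty(\Omega)$ and every $\vp\neq0$, with a constant depending on $u/\vp$. If $a<(d+1)/2$ then $u$ may also be a linear combination of indicator functions of balls in $\Omega$. The term with $g^\sharp$ is needed when $\Omega$ is centrally symmetric.

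No assumption is made on $g$ other than its support. In particular, $g$ need not be smooth and, unlike in holography, need not contain $r$. Thus every element of $L_2(\Omega)$ which fits the data of $f$ to within $\delta$ lies within $C\delta$ of $f$, up to the trivial ambiguities. Both the dimension and the limited smoothness of $r$ in Theorem \ref{T:main} are sharp.

\begin{thm}\label{T:sharp}
Let $d\geq1$ and let $\Omega\subseteq\R^d$ be a bounded connected open set with the cone property. Let $\nu$ be an admissible measure without atoms, such as Lebesgue measure, and let $s\geq0$. The following are equivalent.
\begin{enumerate}
\item The Fourier frame does stable phase retrieval near some nonzero $f\in L_2(\Omega)\cap W^{s,2}(\R^d)$.
\item The functions $f\in L_2(\Omega)\cap W^{s,2}(\R^d)$ near which the Fourier frame does stable phase retrieval are dense in $L_2(\Omega)$.
\item $d\geq2$ and $s<1$.
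\end{enumerate}
\end{thm}

In Section \ref{S:comp} we set up a compactness argument for translates of Fourier transforms, in the spirit of Beurling's weak limits \cite{Be} and the method of limit operators \cite{RRS}. Section \ref{S:unst} contains the instability half of Theorem \ref{T:sharp}. In Section \ref{S:ref} we construct $r$ by placing singularities at the vertices of a simplex which is wedged in $K$. These play the role of the reference points in \cite{FBD,Fi}.

At high frequencies $\hat f$ then resembles a trigonometric polynomial, and in Section \ref{S:inf} we solve the phase problem for these polynomials. What remains undetermined is a phase factor which varies slowly with the frequency. Such a factor spreads out all of the singularities in the same way, and so it pushes part of one of them out of $K$. In Section \ref{S:apriori} we turn this into the stability estimate up to a compact error. We prove uniqueness in Section \ref{S:uniq} and complete the proofs in Section \ref{S:final}.\\

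The constant in Theorem \ref{T:main} is obtained by compactness and is not explicit, and the function $r$ is unbounded. It would be interesting to have an effective constant, and to know which domains have bounded points of stability.

\section{Compactness and Fourier frames}\label{S:comp}

We write $F,G,H$ for the Fourier transforms of $f,g,h$, and we put $\jp{\xi}=(1+|\xi|^2)^{1/2}$. We often use that $\jp{\xi+\eta}\leq\sqrt2\jp{\xi}\jp{\eta}$. The {\em spectrum} of a tempered distribution is the support of its inverse Fourier transform. A norm without a subscript is the norm of $L_2(\R^d)$, and $C$ may change from line to line.

Let $N=4d+4$ and define the local norms
$$[U]_\xi^2=\int|U(\eta)|^2\jp{\eta-\xi}^{-N}d\eta,\qquad [U]_{\xi,\nu}^2=\int|U(\eta)|^2\jp{\eta-\xi}^{-N}d\nu(\eta).$$
By Fubini's theorem, with $C_N=\int\jp{\eta}^{-N}d\eta$,
\begin{equation}\label{E:fubini}
\int[U]_\xi^2\,d\xi=C_N\|U\|^2,\qquad\int[U]_{\xi,\nu}^2\,d\xi=C_N\|U\|_{L_2(\nu)}^2 .
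\end{equation}
The functions with spectrum in a fixed ball are reproduced by convolution with a fixed Schwartz function. Hence they satisfy
\begin{equation}\label{E:point}
|U(\xi)|+|\nabla U(\xi)|\leq C[U]_\xi\leq C'\jp{\xi}^{N/2}[U]_0 .
\end{equation}

We write $U_n\tto U$ if $U_n\to U$ locally uniformly and the $U_n$ are bounded by a common polynomial. This implies convergence as tempered distributions, so a closed set which contains the spectra of the $U_n$ contains the spectrum of $U$. By \eqref{E:point} and the Arzel\`a--Ascoli theorem, if the $U_n$ have spectra in a fixed ball and $[U_n]_0$ is bounded, then $U_n\tto U$ along a subsequence. The next lemma identifies the equation satisfied by such a limit.

\begin{lem}\label{L:limit}
Let $\nu_n$ be translates of an admissible measure. Suppose that $P_n\tto P$, $U_n\tto U$, and $0<t_n\to t\in[0,\infty]$, and that each of $P_n$ and $P_n+t_nU_n$ has spectrum in a translate of $K$ or of $-K$. Suppose that for every ball $B$,
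$$t_n^{-1}\big\||P_n+t_nU_n|-|P_n|\big\|_{L_2(B,\nu_n)}\to0 .$$
Then on all of $\R^d$ we have $\re(U\overline P)=0$ if $t=0$, $|P+tU|=|P|$ if $0<t<\infty$, and $U=0$ if $t=\infty$.
\end{lem}

\begin{proof}
The functions
$$\Delta_n=\frac{|P_n+t_nU_n|^2-|P_n|^2}{t_n(1+t_n)}=\frac{2\re(U_n\overline{P_n})+t_n|U_n|^2}{1+t_n}$$
have spectra in $K-K$. We have $\Delta_n\tto\Delta$, where $\Delta=(2\re(U\overline P)+t|U|^2)/(1+t)$ if $t<\infty$ and $\Delta=|U|^2$ if $t=\infty$. As $(|P_n+t_nU_n|+|P_n|)/(1+t_n)$ is locally uniformly bounded, $\|\Delta_n\|_{L_2(B,\nu_n)}\to0$ for each ball $B$. Along a subsequence, $\nu_n$ converges vaguely to a measure $\nu'$, and then $\int\phi|\Delta|^2d\nu'=\lim\int\phi|\Delta_n|^2d\nu_n=0$ for all $\phi\in C_c(\R^d)$. Thus $\Delta$ vanishes on the support of $\nu'$, and $\Delta=0$ by admissibility.
\end{proof}

\begin{prop}\label{P:frame}
The measures in {\rm(i)} and {\rm(ii)} are admissible. For each admissible $\nu$, the exponentials form a continuous frame of $L_2(\Omega)$ over $(\R^d,\nu)$.
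\end{prop}

\begin{proof}
Let $\nu'$ be a vague limit of translates of $\nu$, and let $u$ be a distribution supported in $K-K$ with $\hat u=0$ on the support of $\nu'$. In case (i) this support has interior, and $u=0$ as $\hat u$ is entire. In case (ii), after modulating $u$, we have that $\hat u$ vanishes at all but finitely many points of $\tau\Z^d$. The periodization of $u$ over $(2\pi/\tau)\Z^d$ is then a trigonometric polynomial. It vanishes near the boundary of the cube $(-\pi/\tau,\pi/\tau)^d$ and equals $u$ inside the cube. Hence $u=0$.

Now let $\nu$ be admissible. The upper frame bound follows by integrating $|H(\xi)|^2\leq C[H]_\xi^2$ against $\nu$. For the lower bound, we claim that for each $\vp>0$ there is $C_\vp$ with
$$|H(\xi)|\leq\vp[H]_\xi+C_\vp[H]_{\xi,\nu}\hspace{1cm}\textrm{ for all }h\in L_2(\Omega),\ \xi\in\R^d.$$
If this fails for $h_n$, $\xi_n$, and $C_\vp=n$, then $[H_n]_{\xi_n,\nu}\leq Cn^{-1}[H_n]_{\xi_n}$ by \eqref{E:point}. Along a subsequence, $H_n(\xi_n+\cdot)/[H_n]_{\xi_n}\tto U$ with $|U(0)|\geq\vp$. This contradicts Lemma \ref{L:limit} with $P_n=0$ and $t_n=1$. The lower frame bound follows from the claim and \eqref{E:fubini} by taking $\vp$ small.
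\end{proof}

\section{Instability for smooth functions and for intervals}\label{S:unst}

We use the perturbations from \cite[Section 4]{AAFG}, which move each frame coefficient perpendicularly to itself. The first one below is an infinitesimal translation, and its discrete counterpart appears in \cite{BEGM}. The reflection of zeros is classical \cite{Ak,Wa}.

\begin{prop}\label{P:unst}
Let $\nu$ be admissible and let $f\in L_2(\Omega)$ be nonzero. The Fourier frame does not do stable phase retrieval near $f$ in either of the following cases.
\begin{enumerate}
\item $f\in W^{1,2}(\R^d)$.
\item $d=1$, $\Omega$ is an interval, and $\nu$ has no atoms.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $h\in L_2(\Omega)$ is not a multiple of $f$ and that $H=imF$ $\nu$-almost everywhere for some real function $m$. For $t>0$ we have $\min_{|\lambda|=1}\|f-\lambda(f+th)\|\geq t\operatorname{dist}(h,\C f)$. On the other hand,
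$$0\leq t^{-1}\big(|F+tH|-|F|\big)=t^{-1}\big((1+t^2m^2)^{1/2}-1\big)|F|\leq|H|,$$
and this function tends to $0$ in $L_2(\nu)$ as $t\to0$ by dominated convergence. Thus the existence of such an $h$ rules out stability near $f$.

In case (1) we take $h=\partial_1f$ and $m(\xi)=\xi_1$. We have $h\in L_2(\Omega)$ because $\nabla f=0$ almost everywhere on the set where $f=0$.

In case (2), the entire function $F$ has infinitely many zeros. Otherwise Hadamard's theorem would make it a polynomial times an exponential, which is not in $L_2(\R)$. If $F(\zeta)=0$, then $F(\xi)/(\xi-\zeta)$ is the Fourier transform of $i\int_{-\infty}^xe^{i\zeta(x-y)}f(y)\,dy$, which belongs to $L_2(\Omega)$. If some zero $\zeta$ is real, we take $m(\xi)=1/(\xi-\zeta)$. If not, there are nonreal zeros with $|\zeta_n|\to\infty$, and we define $g_n\in L_2(\Omega)$ by
$$G_n(\xi)=\frac{1-\xi/\overline{\zeta_n}}{1-\xi/\zeta_n}F(\xi).$$
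Then $|G_n|=|F|$ and $g_n$ is not a multiple of $f$, but $g_n\to f$ by dominated convergence.
\end{proof}

Atoms have to be excluded in (2). If $\Omega=(-\pi,\pi)$ and $\nu$ is counting measure on $\frac13\Z$, then \eqref{E:near} holds at $f=1_\Omega$ by Parseval's identity, since $F$ vanishes on $\Z\setminus\{0\}$.

\section{The reference function}\label{S:ref}

From now on $d$, $\Omega$, and $a$ are as in Theorem \ref{T:main}. We write $x=(x',x_d)$ with $x'\in\R^{d-1}$ and call $x_d$ the height of $x$. Let $D$ be the diameter of $K$. The theorem is invariant under rigid motions, so we may assume that $K$ contains $0$ and $z=(0,\dots,0,D)$. For $S\subseteq\R^d$ let $S^\sharp=z-S$. Both $K$ and $K^\sharp$ are contained in
$$\Lambda=\{x:|x|\leq D,\ |x-z|\leq D\}.$$
Every point of $\Lambda$ other than $0$ and $z$ has height in $(0,D)$. We first find a simplex which is wedged in $K$ and has no vertex in common with its reflection.

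\begin{lem}\label{L:geom}
After possibly replacing $\Omega$ by $\Omega^\sharp$, there exist $V=\{v_0,\dots,v_d\}\subseteq K$ with $v_0=0$ and nonzero vectors $n_0,\dots,n_d$ such that the following hold.
\begin{enumerate}
\item $v_1,\dots,v_d$ is a basis of $\R^d$, and $V\cap V^\sharp=\emptyset$.
\item For each $x\neq0$ there is $j$ with $n_j\cdot x>0$. Also, $n_0$ is a negative multiple of $z$.
\item If $S\in\{K,K^\sharp\}$ and $y+V\subseteq S$, then $y=0$ and
$$\limsup_{S\ni x\to v_j}\frac{n_j\cdot(x-v_j)}{|x-v_j|}\leq0\hspace{1cm}\textrm{ for all }0\leq j\leq d.$$
\end{enumerate}
\end{lem}

\begin{proof}
For $\mathbf w=(w_1,\dots,w_d)\in(\R^d)^d$, let $A(\mathbf w)$ be the volume of the simplex in $\R^{d-1}$ with vertices $w_1',\dots,w_d'$, and let
$$\Phi_m(\mathbf w)=\log A(\mathbf w)+L\sum_j(w_j)_d-m\sum_{i,j}\big((w_i)_d-(w_j)_d\big)^2 .$$
We maximize $\Phi_m$ on the compact set $X=K^d\cup(K^\sharp)^d$. As $\Omega$ is open and $z\in K$, there is $\mathbf w^0\in\Omega^d$ with $A(\mathbf w^0)>0$ whose points have a common height greater than $D/2$. The value $\Phi_m(\mathbf w^0)$ does not depend on $m$, and we fix $L>0$ so large that it exceeds $\log\max_XA+LdD/2$.

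For each positive integer $m$ let $\mathbf w^m$ be a maximizer, and let $\mathbf w^\infty$ be a limit point of this sequence. Since $\Phi_m(\mathbf w^m)\geq\Phi_m(\mathbf w^0)$, we have $A(\mathbf w^\infty)>0$, and the points of $\mathbf w^\infty$ have a common height greater than $D/2$. Hence they form a basis of $\R^d$. Their height is less than $D$, as there are at least two of them. We may therefore fix $m$ so that $\mathbf w^m=(v_1,\dots,v_d)$ is a basis with all heights in $(D/2,D)$. Comparing heights gives $V\cap V^\sharp=\emptyset$. After possibly replacing $\Omega$ by $\Omega^\sharp$, we have $V\subseteq K$.

Let $n_j=\nabla_{w_j}\Phi_m(\mathbf w^m)$ for $j\geq1$ and let $n_0=-\sum_{j\geq1}n_j$. Translating all of the points by $y$ adds $Ldy_d$ to $\Phi_m$, so $n_0=(0,\dots,0,-Ld)$. For $j\geq1$, the vector $n_j'$ is the gradient of the $j$th barycentric coordinate of the simplex with vertices $v_1',\dots,v_d'$. These gradients are nonzero and span $\R^{d-1}$. Thus $n_0,\dots,n_d$ are nonzero, span $\R^d$, and have sum zero, which gives (2).

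Suppose that $y+V\subseteq S$. Then $y\in\Lambda$, and $y_d\leq0$ by maximality, so $y=0$. Hence $\mathbf w^m$ maximizes $\Phi_m$ on $S^d$, and varying $w_j$ gives the inequality in (3) for $j\geq1$. For $j=0$ it holds because $S\subseteq\Lambda$.
\end{proof}

Let $\cS$ consist of those of the sets $K,K^\sharp$ which contain $V$, and let $\Sigma$ be their union. Note that $K\in\cS$. By the cone property and Lemma \ref{L:geom}(3), for each $j$ there is a small closed spherical cap $\Xi_j$ on which $n_j\cdot\theta<0$, such that $v_j+t\Xi_j\subseteq\Omega$ for all small $t>0$. Define closed cones
$$\Gamma_j=\{t\theta:t\geq0,\ \theta\in\Xi_j\},\qquad T_j=\{x:n_j\cdot x\leq\kappa|x|\}.$$
Here $\kappa>0$ is so small that $n_j\cdot\theta\leq-\kappa$ on $\Xi_j$, and $\max_jn_j\cdot x>\kappa$ for all unit vectors $x$. If $x\in T_j$ and $y\in\Gamma_j$, then $n_j\cdot(x+y)\leq\kappa(|x|-|y|)\leq\kappa|x+y|$. Thus
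\begin{equation}\label{E:cones}
T_j+\Gamma_j\subseteq T_j\qquad\textrm{and}\qquad T_0\cap\dots\cap T_d=\{0\}.
\end{equation}
Choose $\delta>0$ so that the points of $V\cup V^\sharp$ are more than $\delta$ apart and, for each $j$,
$$(\Sigma-v_j)\cap B(0,\delta)\subseteq T_j,\qquad v_j+(\Gamma_j\cap B(0,\delta))\subseteq\Omega\cup\{v_j\}.$$
Fix a nonnegative $\chi\in C_c^\infty(B(0,\delta))$ which equals $1$ near $0$, and let $\varphi=(2\pi)^{-d}\hat\chi$.\\

The singularity at $v_j$ will be a cutoff of the inverse Fourier transform of
$$c_j=\beta_j\psi_j^{-2a},\qquad\textrm{where}\qquad\psi_j(\xi)=\frac1{|\Xi_j|}\int_{\Xi_j}(1+i\theta\cdot\xi)^{1/2}\,d\theta .$$
We use principal branches, and the constants $\beta_j>0$ are chosen below.

\begin{lem}\label{L:symbol}
The functions $c_j$ have the following properties.
\begin{enumerate}
\item $C^{-1}\jp{\xi}^{-a}\leq|c_j(\xi)|\leq C\jp{\xi}^{-a}$, and $c_j(\xi+\eta)/c_j(\xi)\to1$ as $|\xi|\to\infty$, locally uniformly in $\eta$.
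\item $c_j$ and $1/c_j$ extend holomorphically to a neighborhood of the tube $\{\xi-iy:\theta\cdot y\geq0\textrm{ for all }\theta\in\Xi_j\}$ and have polynomial growth on this tube. Their spectra lie in $\Gamma_j$.
\item $c_j=\hat k_j$ for a nonnegative $k_j\in L_2(\Gamma_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
For real $t$ we have $\re(1+it)^{1/2}\geq(\jp{t}/2)^{1/2}$. As $\Xi_j$ is not contained in a hyperplane, it follows that $C^{-1}\jp{\xi}^{1/2}\leq\re\psi_j(\xi)\leq|\psi_j(\xi)|\leq\jp{\xi}^{1/2}$. Together with $|\psi_j(\xi+\eta)-\psi_j(\xi)|\leq|\eta|$, this gives (1).

For $\zeta$ in the tube we have $\re(1+i\theta\cdot\zeta)\geq1$, so $1\leq\re\psi_j(\zeta)\leq|\psi_j(\zeta)|\leq(1+|\zeta|)^{1/2}$. This gives the first part of (2). By the Paley--Wiener--Schwartz theorem \cite[Section 7.4]{Ho}, a function with such an extension has spectrum in the convex cone $\Gamma_j$.

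For $t>0$, the function $s\mapsto e^{-t\sqrt s}$ is the Laplace transform of a probability measure on $[0,\infty)$. Hence $\xi\mapsto\exp(-t(1+i\theta\cdot\xi)^{1/2})$ is positive definite. Taking products and limits shows that $e^{-t\psi_j}$ is positive definite. So is $c_j$, which is a positive multiple of $\int_0^\infty t^{2a-1}e^{-t\psi_j}dt$. Since $2a>d$ we have $c_j\in L_2(\R^d)$, and (3) follows from Bochner's theorem.
\end{proof}

We take $\beta_0=1$, and we take $\beta_1,\dots,\beta_d$ so small that $\sum_{j\geq1}|c_j|\leq|c_0|/3$ on $\R^d$. The reference function is
$$r(x)=\sum_{j=0}^d(\chi k_j)(x-v_j).$$
It is nonnegative and belongs to $L_2(\Omega)$. We now fix $\nu$, $b$, and $M$, and let $\cF$ be the set of functions $f=r+u$ in Theorem \ref{T:main}. This set is compact in $L_2(\Omega)$, since it is closed and the Fourier transforms of its elements are dominated by a fixed function in $L_2(\R^d)$.

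The Fourier transform of $\chi k_j$ is $\varphi*c_j$, and $\int\varphi=1$. By Lemma \ref{L:symbol}(1) and dominated convergence, $(\varphi*c_j)/c_j\to1$ at infinity. Hence, uniformly for $f\in\cF$,
\begin{equation}\label{E:asym}
F(\xi)=\sum_{j=0}^dc_j(\xi)e^{-iv_j\cdot\xi}+o(|\xi|^{-a})\hspace{1cm}\textrm{ as }|\xi|\to\infty .
\end{equation}
In particular, there are $C$ and $\rho_0$ such that for all $f\in\cF$,
\begin{equation}\label{E:dom}
|F(\xi)|\leq C\jp{\xi}^{-a}\ \textrm{ for all }\xi,\qquad\Big|\frac{F(\xi)}{c_0(\xi)}-1\Big|\leq\frac12\ \textrm{ for }|\xi|\geq\rho_0 .
\end{equation}

\section{Phase retrieval at infinity}\label{S:inf}

Let $f_n\in\cF$ and $|\xi_n|\to\infty$. After passing to a subsequence, the limits $\gamma_j=\lim\jp{\xi_n}^ac_j(\xi_n)e^{-iv_j\cdot\xi_n}$ exist. They are nonzero and satisfy $\sum_{j\geq1}|\gamma_j|\leq|\gamma_0|/3$. By \eqref{E:asym} and Lemma \ref{L:symbol}(1),
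\begin{equation}\label{E:p}
P_n:=\jp{\xi_n}^aF_n(\xi_n+\cdot)\tto p,\qquad\textrm{where}\quad p(\eta)=\sum_{j=0}^d\gamma_je^{-iv_j\cdot\eta}.
\end{equation}
We solve both the linearized and the nonlinear phase problem for $p$.

\begin{lem}\label{L:rigid}
Let $p$ be as in \eqref{E:p}.
\begin{enumerate}
\item If $U$ has spectrum in $\Lambda$ and $\re(U\overline p)=0$, then $U=qp$ for a polynomial $q$.
\item If $U$ has spectrum in some $S\in\cS$ and $|U|=|p|$, then there is a unimodular $\lambda$ such that either $U=\lambda p$, or $S^\sharp\in\cS$ and $U(\eta)=\lambda e^{-iz\cdot\eta}\overline{p(\eta)}$. In the second case $U$ has spectrum $V^\sharp$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) As $|1-p/\gamma_0|\leq1/3$, the series $U/p=\gamma_0^{-1}\sum_{k\geq0}U(1-p/\gamma_0)^k$ converges in the sense of tempered distributions. Each term has spectrum in the closed set $\Lambda\cup\{x_d\geq\min_{j\geq1}(v_j)_d\}$. Hence every nonzero point in the spectrum of $U/p$ has positive height. But $U/p$ is purely imaginary, so its spectrum is symmetric about $0$. Thus the spectrum is contained in $\{0\}$ and $U/p$ is a polynomial.

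(2) Let $Z$ be the zero set of $p$ in $\C^d$. Since $v_1,\dots,v_d$ is a basis, the gradient of $p$ never vanishes, and $Z$ is a complex manifold. We claim that $Z$ is connected. The map $\zeta\mapsto(-\gamma_je^{-iv_j\cdot\zeta}/\gamma_0)_{j=1}^d$ is the universal covering of $(\C\setminus\{0\})^d$, and $Z$ is the preimage of
$$Y=\{(X_1,\dots,X_d)\in(\C\setminus\{0\})^d:X_1+\dots+X_d=1\}.$$
The set $Y$ is connected, being the complement of finitely many hyperplanes in a complex affine space. As $d\geq2$, for each $j$ it contains a loop along which $X_j$ winds once around $0$ while the other coordinates stay close to $1/(d-1)$. These loops generate the fundamental group of $(\C\setminus\{0\})^d$, which proves the claim.

Let $U^*(\zeta)=\overline{U(\overline\zeta)}$. We have $UU^*=pp^*$ on $\C^d$, so one of $U$ and $U^*$ vanishes on all of $Z$. If $U$ does, then $U=p\Psi$ with $\Psi$ entire and $\Psi\Psi^*=1$. On each complex line through $0$, the functions $U$ and $p$ have exponential type and the same zeros. By Hadamard's theorem $\log\Psi$ is affine on each such line, and hence is affine. Thus $U=\lambda e^{-iy\cdot\eta}p$ with $|\lambda|=1$ and $y\in\R^d$. Its spectrum is $y+V$, and $y=0$ by Lemma \ref{L:geom}(3).

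If $U^*$ vanishes on $Z$, the same argument gives $U=\lambda e^{-iy\cdot\eta}\overline p$ on $\R^d$ for some $\lambda$ and $y$. Then $y-V\subseteq S$, so $(z-y)+V\subseteq S^\sharp$. By Lemma \ref{L:geom}(3), $y=z$ and $S^\sharp\in\cS$.
\end{proof}

We now introduce linear operators which compare a function with the reference near each vertex. For $h\in L_2(\Sigma)$, let $H^{(j)}$ be the Fourier transform of $\chi(x)h(x+v_j)$ and let
$$Q_jH=H^{(j)}/c_j .$$
By the choice of $\delta$, Lemma \ref{L:symbol}(2), and \eqref{E:cones},
\begin{equation}\label{E:spec}
Q_jH\textrm{ has spectrum in }T_j .
\end{equation}
Define $\ell_j(U)=\int\varphi(-\eta)e^{iv_j\cdot\eta}U(\eta)\,d\eta$. Then $H^{(j)}(\xi)=e^{iv_j\cdot\xi}\ell_j(H(\xi+\cdot))$, and so
\begin{equation}\label{E:Qbound}
|Q_jH(\xi)|\leq C\jp{\xi}^a[H]_\xi .
\end{equation}
The same formula shows that, in the situation of \eqref{E:p}, for $h_n\in L_2(\Sigma)$ and $t_n>0$,
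\begin{equation}\label{E:Qlim}
\textrm{if}\quad\frac{\jp{\xi_n}^aH_n(\xi_n+\cdot)}{t_n}\tto U,\quad\textrm{then}\quad\frac{Q_jH_n(\xi_n)}{t_n}\to\frac{\ell_j(U)}{\gamma_j}.
\end{equation}
The number $\ell_j(U)$ is the inverse Fourier transform of $U$ tested against $\chi(\cdot-v_j)$. This test function equals $1$ near $v_j$ and vanishes near the other points of $V\cup V^\sharp$. Therefore, for each polynomial $q$,
\begin{equation}\label{E:ell}
\ell_j(qp)=\gamma_jq(0),\qquad\textrm{and}\qquad\ell_j(U)=0\ \textrm{ if $U$ has spectrum }V^\sharp .
\end{equation}

\section{Stability up to a compact error}\label{S:apriori}

We first show that if $|G|$ is close to $|F|$, then the functions $Q_j(G-F)$ are close to each other at high frequencies. It is important that $G-F$ is not assumed to be small compared with $F$.

\begin{lem}\label{L:local}
For each $\vp>0$ there is $C_\vp$ with the following property. Let $f\in\cF$, $S\in\cS$, and $g\in L_2(S)$, and put $H=G-F$ and $E=|G|-|F|$. Then for all $|\xi|\geq C_\vp$ and all $j$,
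\begin{align}
\jp{\xi}^{-a}|Q_jH(\xi)-Q_0H(\xi)|&\leq\vp[H]_\xi+C_\vp[E]_{\xi,\nu},\label{E:loc1}\\
|H(\xi)|&\leq3|H^{(0)}(\xi)|+\vp[H]_\xi+C_\vp[E]_{\xi,\nu}.\label{E:loc2}
\end{align}
\end{lem}

\begin{proof}
Suppose not. Then one of the inequalities, with $j$ and $S$ fixed, fails for some $f_n$, $g_n$, and $|\xi_n|\geq n$, with $n$ in place of $C_\vp$. Both left sides are at most $C[H]_\xi$. Hence $H_n\neq0$ and $[E_n]_{\xi_n,\nu}\leq Cn^{-1}[H_n]_{\xi_n}$. Put
\begin{equation}\label{E:norm}
t_n=\jp{\xi_n}^a[H_n]_{\xi_n},\qquad U_n=\frac{H_n(\xi_n+\cdot)}{[H_n]_{\xi_n}}.
\end{equation}
After passing to a subsequence, \eqref{E:p} holds, $U_n\tto U$, and $t_n\to t\in[0,\infty]$. The spectrum of $U$ lies in $\Lambda$. Dividing the failed inequality by $[H_n]_{\xi_n}$ and using \eqref{E:Qlim}, we obtain that
\begin{equation}\label{E:fail}
\Big|\frac{\ell_j(U)}{\gamma_j}-\frac{\ell_0(U)}{\gamma_0}\Big|\geq\vp\qquad\textrm{or}\qquad|U(0)|\geq3|\ell_0(U)|+\vp .
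\end{equation}

We have $P_n+t_nU_n=\jp{\xi_n}^aG_n(\xi_n+\cdot)$ and
$$t_n^{-1}\big(|P_n+t_nU_n|-|P_n|\big)=E_n(\xi_n+\cdot)/[H_n]_{\xi_n}.$$
Thus Lemma \ref{L:limit} applies with $\nu_n=\nu(\xi_n+\cdot)$. If $t=\infty$ then $U=0$. If $t=0$ then $\re(U\overline p)=0$. If $0<t<\infty$ then $p+tU$ has spectrum in $S$ and modulus $|p|$. By Lemma \ref{L:rigid} there are only two possibilities.

The first is that $U=qp$ for a polynomial $q$. By \eqref{E:ell}, $\ell_i(U)/\gamma_i=q(0)$ for all $i$, and $|U(0)|\leq\frac43|\gamma_0q(0)|=\frac43|\ell_0(U)|$. The second is that $0<t<\infty$ and $p+tU$ has spectrum $V^\sharp$. Then $\ell_i(U)/\gamma_i=-1/t$ for all $i$, and $|U(0)|\leq2|p(0)|/t\leq\frac83|\ell_0(U)|$. Both contradict \eqref{E:fail}.
\end{proof}

By \eqref{E:spec} and \eqref{E:cones}, if the functions $Q_jH$ were equal then their spectrum would be contained in $\{0\}$. The next lemma is a quantitative form of this observation, and it is the reason for the restriction $a<d/2+1$. Its main step is a version of Hardy's inequality for fractional Sobolev spaces, for which we include a proof. For $R\geq1$ let
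$$\|q\|_{(R)}^2=\int|q(\xi)|^2\jp{\xi/R}^{-2a}\,d\xi .$$

\begin{lem}\label{L:hardy}
There is a constant $C$, independent of $R$, such that if $q_j$ has spectrum in $T_j$ and $\|q_j\|_{(R)}<\infty$ for all $0\leq j\leq d$, then for some $\alpha\in\C$,
$$\|q_0-\alpha\|_{(R)}\leq C\sum_{j=1}^d\|q_j-q_0\|_{(R)} .$$
\end{lem}

\begin{proof}
The $T_j$ are cones, so by dilation we may assume that $R=1$. Let $\sigma$ be smooth on $\R^d\setminus\{0\}$ and homogeneous of degree $0$. We claim that
\begin{equation}\label{E:mult}
\|\sigma\phi\|_{W^{a,2}}\leq C\|\phi\|_{W^{a,2}}\hspace{1cm}\textrm{ for all }\phi\in C_c^\infty(\R^d\setminus\{0\}).
\end{equation}
On the Fourier side, multiplication by $\sigma$ is a bounded operator $\mathcal T$ on $L_2(\R^d)$. Away from the support of its argument, $\mathcal T$ is convolution with a kernel $\omega$ which is smooth on $\R^d\setminus\{0\}$ and homogeneous of degree $-d$. Let $A_0=B(0,1)$ and $A_l=\{2^{l-1}\leq|\xi|<2^l\}$ for $l\geq1$. Put $\Phi_l=1_{A_l}\hat\phi$, $x_l=2^{la}\|\Phi_l\|$, and $s=a-d/2\in(0,1)$. Then $\|\Phi_l\|_{L_1}\leq C2^{-ls}x_l$. As $\phi(0)=0$ we have $\sum_l\int\Phi_l=0$. Hence for $m\geq2$ and $\xi\in A_m$,
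\begin{align*}
\sum_{|l-m|\geq2}\mathcal T\Phi_l(\xi)&=\sum_{l\leq m-2}\int\big(\omega(\xi-\eta)-\omega(\xi)\big)\Phi_l(\eta)\,d\eta\\
&\quad-\omega(\xi)\sum_{l\geq m-1}\int\Phi_l+\sum_{l\geq m+2}\int\omega(\xi-\eta)\Phi_l(\eta)\,d\eta .
\end{align*}
The modulus of this is at most $C2^{-md}\sum_l\min(2^{l-m},1)2^{-ls}x_l$. We use the boundedness of $\mathcal T$ for the terms with $|l-m|\leq1$ and obtain
$$2^{ma}\|\mathcal T\hat\phi\|_{L_2(A_m)}\leq C\sum_l\min\big(2^{(l-m)(1-s)},2^{-(l-m)s}\big)x_l .$$
Young's inequality on $\ell_2$, with the boundedness of $\mathcal T$ for $m=0,1$, proves \eqref{E:mult}.

By \eqref{E:cones} there are functions $\sigma_0,\dots,\sigma_d$ of the above kind with sum $1$ such that $\sigma_j$ vanishes near $T_j\setminus\{0\}$. Let $u_j\in W^{-a,2}(\R^d)$ satisfy $\hat u_j=q_j$. For $\phi\in C_c^\infty(\R^d\setminus\{0\})$ we have $u_j(\sigma_j\phi)=0$, and so
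$$|u_0(\phi)|=\Big|\sum_j(u_0-u_j)(\sigma_j\phi)\Big|\leq C\|\phi\|_{W^{a,2}}\sum_j\|q_j-q_0\|_{(1)} .$$
By the Hahn--Banach theorem there is $u\in W^{-a,2}(\R^d)$ which agrees with $u_0$ away from $0$ and satisfies $\|\hat u\|_{(1)}\leq C\sum_j\|q_j-q_0\|_{(1)}$. Then $q_0-\hat u$ is a polynomial with finite norm $\|\cdot\|_{(1)}$. As $a<d/2+1$, it is a constant $\alpha$.
\end{proof}

\begin{prop}\label{P:apriori}
There is $C>0$ such that for all $f\in\cF$, $S\in\cS$, and $g\in L_2(S)$,
$$\|g-f\|\leq C\big\||G|-|F|\big\|_{L_2(\nu)}+C[G-F]_0 .$$
\end{prop}

\begin{proof}
Let $H=G-F$ and $\mathcal E=\||G|-|F|\|_{L_2(\nu)}+[H]_0$. Let $\vp>0$. Below, $C$ does not depend on $\vp$. For $|\xi|<C_\vp$, the left sides of \eqref{E:loc1} and \eqref{E:loc2} are at most $C'_\vp[H]_0$ by \eqref{E:point} and \eqref{E:Qbound}. Taking $L_2$ norms in $\xi$ and using \eqref{E:fubini} gives
\begin{align*}
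\|Q_jH-Q_0H\|_{(1)}&\leq C\vp\|H\|+C'_\vp\mathcal E,\\
\|H\|&\leq3\|H^{(0)}\|+C\vp\|H\|+C'_\vp\mathcal E .
\end{align*}
We have $\|Q_jH\|_{(1)}\leq C\|H^{(j)}\|<\infty$. By \eqref{E:spec} and Lemma \ref{L:hardy}, there is $\alpha\in\C$ with $\|Q_0H-\alpha\|_{(1)}\leq C\vp\|H\|+C'_\vp\mathcal E$. Restricting to the unit ball shows that $|\alpha|\leq C\|Q_0H-\alpha\|_{(1)}+C[H]_0$. As $\|1\|_{(1)}<\infty$, we obtain
$$\|H^{(0)}\|\leq C\|Q_0H\|_{(1)}\leq C\vp\|H\|+C'_\vp\mathcal E .$$
Hence $\|H\|\leq C\vp\|H\|+C'_\vp\mathcal E$, and we choose $\vp$ so that $C\vp\leq1/2$.
\end{proof}

\section{Uniqueness}\label{S:uniq}

To remove the term $[G-F]_0$ we need uniqueness at each $f\in\cF$, both for the phase problem and for its linearization. In these two problems the quotient $G/F$ takes values in a circle and in a line respectively, and we treat them together. We show that the quotient has a limit at infinity and then use a minimum phase argument, as in \cite{BFGR}, on lines far from the origin.

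\begin{lem}\label{L:quot}
Let $f\in\cF$. Then $g$ is a scalar multiple of $f$ in each of the following cases.
\begin{enumerate}
\item[(a)] $g\in L_2(\Sigma)$ and $\re(G\overline F)=0$.
\item[(b)] $g\in L_2(S)$ for some $S\in\cS$, $|G|=|F|$, and $|Q_0G(\xi)|\to1$ as $|\xi|\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cC$ be the imaginary axis in case (a) and the unit circle in case (b). By \eqref{E:dom}, the quotient $J=G/F$ is defined for $|\xi|\geq\rho_0$, and it takes values in $\cC$.

We first claim that for each $\vp>0$ there is $\rho\geq\rho_0$ such that
\begin{equation}\label{E:loc3}
\big|Q_j(G-\lambda F)(\xi)-(J(\xi)-\lambda)\big|\leq\vp\jp{\xi}^a[G-\lambda F]_\xi
\end{equation}
for all $|\xi|\geq\rho$, all $\lambda\in\cC$, and all $j$. Suppose that this fails for a fixed $j$, with $\lambda_n\in\cC$ and $|\xi_n|\to\infty$. Then $H_n=G-\lambda_nF$ is nonzero, and we define $t_n$ and $U_n$ by \eqref{E:norm}. We may assume that \eqref{E:p} holds with $f_n=f$ and that $U_n\tto U$.

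In case (a) we have $\re(U_n\overline{P_n})=0$, and so $\re(U\overline p)=0$. In case (b) the $t_n$ are bounded by \eqref{E:dom}, and we may assume that $t_n\to t$ and $\lambda_n\to\lambda$. If $t=0$, then $|\lambda_nP_n+t_nU_n|=|P_n|$ gives $\re(\overline\lambda U\overline p)=0$. If $t>0$, then $\jp{\xi_n}^aG(\xi_n+\cdot)\tto\lambda p+tU$, and $\ell_0(\lambda p+tU)\neq0$ by \eqref{E:Qlim} and the hypothesis on $Q_0G$. So $\lambda p+tU$ is a multiple of $p$ by Lemma \ref{L:rigid}(2) and \eqref{E:ell}. Using Lemma \ref{L:rigid}(1), we see that in all cases $U=qp$ for a polynomial $q$. Therefore
$$\frac{Q_jH_n(\xi_n)}{t_n}\to q(0)\qquad\textrm{and}\qquad\frac{J(\xi_n)-\lambda_n}{t_n}=\frac{U_n(0)}{P_n(0)}\to q(0).$$
This contradiction proves \eqref{E:loc3}.\\

We next prove that $J$ has a limit at infinity. Let $\vp$ and $\rho$ be as in \eqref{E:loc3}. Below, $C$ is independent of $\vp$, $\rho$, and $R$, while $C_\rho$ is independent of $R$. For $R\geq1$ and $\mu\in\C$ put
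$$O_R(\mu)=\big\|(J-\mu)1_{\{|\xi|\geq\rho\}}\big\|_{(R)} .$$
This is finite, as $|J(\xi)|\leq C\jp{\xi}^a|G(\xi)|$. Let $\lambda_R$ minimize $O_R$ on $\cC$ and let $H=G-\lambda_RF$. The weight $m_R(\xi)=\jp{\xi}^{2a}\jp{\xi/R}^{-2a}$ satisfies $m_R(\xi)\leq Cm_R(\eta)\jp{\xi-\eta}^{4a}$, and $N>4a+d$. Thus Fubini's theorem and \eqref{E:dom} give
$$\big\|\jp{\xi}^a[H]_\xi\big\|_{(R)}\leq C\big\|\jp{\xi}^aH\big\|_{(R)}\leq CO_R(\lambda_R)+C_\rho(1+|\lambda_R|).$$
We use \eqref{E:loc3} for $|\xi|\geq\rho$ and \eqref{E:Qbound} for $|\xi|<\rho$, and obtain for each $j$ that
$$\big\|Q_jH-(J-\lambda_R)1_{\{|\xi|\geq\rho\}}\big\|_{(R)}\leq C\vp O_R(\lambda_R)+C_\rho(1+|\lambda_R|).$$
A bound of the same form then holds for $\|Q_jH-Q_0H\|_{(R)}$. By Lemma \ref{L:hardy}, it holds for $\|Q_0H-\alpha\|_{(R)}$ with some $\alpha\in\C$, and hence for $O_R(\lambda_R+\alpha)$. Let $\mu$ be a point of $\cC$ nearest to $\lambda_R+\alpha$. Since $J$ takes values in $\cC$, we have $|J-\mu|\leq2|J-\lambda_R-\alpha|$. Thus
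$$O_R(\lambda_R)\leq O_R(\mu)\leq2O_R(\lambda_R+\alpha)\leq C\vp O_R(\lambda_R)+C_\rho(1+|\lambda_R|).$$
We fix $\vp$ with $C\vp\leq1/2$, so that $O_R(\lambda_R)\leq2C_\rho(1+|\lambda_R|)$ for all $R\geq1$.

If $|\lambda_R|\to\infty$ as $R\to\infty$, then dividing by $1+|\lambda_R|$ and applying Fatou's lemma would show that $\{|\xi|\geq\rho\}$ has finite measure. Hence $\lambda_R\to\lambda\in\cC$ along some sequence $R\to\infty$, and Fatou's lemma gives $J-\lambda\in L_2(\{|\xi|\geq\rho\})$. Now let $H=G-\lambda F$. Then $\jp{\cdot}^aH\in L_2(\R^d)$, and by \eqref{E:dom} and \eqref{E:point},
$$|J(\xi)-\lambda|^2\leq C\jp{\xi}^{2a}[H]_\xi^2\leq C\int\jp{\eta}^{2a}|H(\eta)|^2\jp{\eta-\xi}^{2a-N}d\eta .$$
This tends to $0$ as $|\xi|\to\infty$ by dominated convergence.\\

Finally, choose $\rho_1\geq\rho_0$ so that $|J(\xi)-\lambda|\leq1/2$ for $|\xi|\geq\rho_1$. Fix $\xi'\in\R^{d-1}$ with $|\xi'|>\rho_1$, and consider all functions at the points $(\xi',\zeta)$ with $\im\zeta\leq0$. On this half plane $F$ and $G$ are bounded, because $\Sigma\subseteq\{x_d\geq0\}$. As $\theta_d>0$ on $\Xi_0$, Lemma \ref{L:symbol}(2) shows that $c_0$ and $1/c_0$ are holomorphic with polynomial growth there. By \eqref{E:dom} and the Phragm\'en--Lindel\"of principle, $|F/c_0-1|\leq1/2$ on the half plane. Hence $J=G/F$ is holomorphic with polynomial growth there, and the same principle gives $|J-\lambda|\leq1/2$.

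Thus $J$ in case (a), and $\log(J/\lambda)$ in case (b), is a bounded holomorphic function on the half plane whose real part vanishes on the boundary. It is therefore constant, and so $J(\xi',\cdot)=\lambda$. The entire function $G-\lambda F$ vanishes on a nonempty open subset of $\R^d$, which gives $g=\lambda f$.
\end{proof}

\begin{prop}\label{P:uniq}
Let $f\in\cF$, $S\in\cS$, and $g\in L_2(S)$ with $|G|=|F|$. Then there is a unimodular $\lambda$ such that either $g=\lambda f$, or $K^\sharp\in\cS$ and $g^\sharp=\lambda f$.
\end{prop}

\begin{proof}
Every sequence with $|\xi_n|\to\infty$ has a subsequence along which \eqref{E:p} holds with $f_n=f$ and $\jp{\xi_n}^aG(\xi_n+\cdot)\tto U$. The limit has one of the two forms in Lemma \ref{L:rigid}(2). By \eqref{E:Qlim} and \eqref{E:ell}, $|Q_0G(\xi_n)|$ tends to $1$ for the first form and to $0$ for the second. The function $Q_0G$ is continuous, and the complement of a ball in $\R^d$ is connected. Hence $|Q_0G|$ has a limit at infinity, which is $1$ or $0$.

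If the limit is $1$ then Lemma \ref{L:quot} applies to $g$. If it is $0$, then $S^\sharp\in\cS$ and every limit $U$ has the second form. The Fourier transform of $g^\sharp\in L_2(S^\sharp)$ is $e^{-iz\cdot\xi}\overline{G(\xi)}$, so every corresponding limit for $g^\sharp$ has the first form. Thus Lemma \ref{L:quot} applies to $g^\sharp$. In both cases the scalar is unimodular, as $|G|=|F|$.
\end{proof}

\section{Stable phase retrieval near $f\in L_2(\Omega)$}\label{S:final}

We now combine Proposition \ref{P:apriori} with the two uniqueness statements.

\begin{proof}[Proof of Theorem \ref{T:main}]
Suppose that for each $n$, the inequality \eqref{E:main} fails with $C=n$ for some $f_n\in\cF$ and $g_n\in L_2(\Omega)$. Consider the unimodular multiples of $g_n$, together with those of $g_n^\sharp$ if $K^\sharp\in\cS$. We replace $g_n$ by one of these functions which is closest to $f_n$. This does not change $|G_n|$, and it gives
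\begin{equation}\label{E:opt}
\langle g_n,f_n\rangle\geq0,\qquad\textrm{and}\qquad\langle g_n,f_n\rangle\geq|\langle g_n^\sharp,f_n\rangle|\ \textrm{ if }K^\sharp\in\cS .
\end{equation}
Let $t_n=\|g_n-f_n\|$, so that $t_n>n\||G_n|-|F_n|\|_{L_2(\nu)}$, and let $h_n=(g_n-f_n)/t_n$. After passing to a subsequence, the $g_n$ all lie in $L_2(S)$ for one $S\in\cS$, $f_n\to f\in\cF$ in norm, $h_n\to h\in L_2(\Sigma)$ weakly, and $t_n\to t\in[0,\infty]$.

The functions $F_n$ and $H_n$ are uniformly bounded and equicontinuous. Hence $F_n\tto F$, $H_n\tto H$, and $[H_n]_0\to[H]_0$. Proposition \ref{P:apriori} gives $1\leq C/n+C[H_n]_0$, and therefore $h\neq0$. We apply Lemma \ref{L:limit} with $P_n=F_n$, $U_n=H_n$, and $\nu_n=\nu$. As $h\neq0$, we have $t<\infty$.

If $t=0$ then $\re(H\overline F)=0$. By Lemma \ref{L:quot}, $h$ is a multiple of $f$, and the scalar must be purely imaginary. But $\langle h,f\rangle=\lim\langle h_n,f_n\rangle$ is real by \eqref{E:opt}. Thus $h=0$, which is a contradiction.

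If $0<t<\infty$, then $g=f+th$ is the weak limit of $g_n$. It belongs to $L_2(S)$, it satisfies $|G|=|F|$, and \eqref{E:opt} holds for the pair $g,f$. In both cases of Proposition \ref{P:uniq}, it follows that $\langle g,f\rangle\geq\|f\|^2$. Since $\|g\|=\|f\|$ we get $g=f$, and again $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
It is clear that (2) implies (1), and (1) implies (3) by Proposition \ref{P:unst}. Assume (3), choose $a$ with $s<a-d/2<1$, and let $r$ be given by Theorem \ref{T:main}. The functions $f=u+\vp r$ with $u\in C_c^\infty(\Omega)$ and $\vp>0$ belong to $W^{s,2}(\R^d)$ and are dense in $L_2(\Omega)$. Applying Theorem \ref{T:main} to $f/\vp$ shows that each of them satisfies \eqref{E:main} for some $C$.

Note that $\|f-\lambda g^\sharp\|=\|f^\sharp-\overline\lambda g\|$. If $f^\sharp$ is a multiple of $f$, then the two terms on the left of \eqref{E:main} have the same minimum over $\lambda$. If not, then the second term is bounded away from $0$ for $g$ near $f$. In either case \eqref{E:near} holds in a neighborhood of $f$.
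\end{proof}

\end{document}
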